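# Propagating Uncertainty from One-Step Snapshots: The Minimax Rate at Every Horizon for Smooth Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the state distribution of an unknown stochastic system can be propagated for $T\ge2$ steps from $M$ one-step snapshots. The system evolves on the $d$-dimensional torus, the snapshots start from independent uniform points, and the initial law has a known bounded density. The transition density ranges over a sufficiently large Hölder ball of order $s$, with a flatness condition near its zeros when $s>2$. No mixing or ergodicity is assumed. For every non-constant continuous kernel, the minimax error of the embedded state distribution is, up to constants,
$$\min\Big\{1,\ \sqrt{T/M}+\big(T^{2s+d}/M^{4s}\big)^{1/(4s+d)}\Big\}.$$
Thus $M$ snapshots match $M/T$ Monte Carlo trajectories at every horizon exactly when $s\ge d/2$. The rate is attained by a linear recursion with $O(\log M)$ learned coefficients.

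*Keywords:* dynamical system, uncertainty propagation, RKHS, minimax rate, regeneration

## 1. Introduction

Questions about the safety of a noisy system usually concern its distribution after many steps. Examples are the chance that a generator has lost synchrony or that a genetic switch has flipped. Monte Carlo simulation answers such questions from complete trajectories. A budget of $M$ transitions gives $M/T$ trajectories of length $T$, and hence an error of order $\sqrt{T/M}$. Transfer operator methods work with less structured data. They learn from unrelated pairs of consecutive states and then iterate the learned model. We ask how much accuracy is lost by never observing a trajectory.

Hou et al. [1] propagate uncertainty in a reproducing kernel Hilbert space (RKHS) with a sparse version of the conditional mean embedding operator of Song et al. [2]. Their experiments agree closely with Monte Carlo. Their error bound, however, grows like $(B_\kappa/\varepsilon)^T$, where $B_\kappa$ bounds the kernel and $\varepsilon$ is the regularization parameter. It also measures the distance to the iterates of a regularized operator, and it contains a sparsification term that does not vanish with more data. The attainable accuracy for the true state distribution is left open.

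Sharper results are known in other settings. Li et al. [3] give optimal rates for one step. Inzerilli et al. [4] obtain forecasting bounds that are uniform in time for ergodic systems sampled at equilibrium, with constants governed by mixing. Kachaiev et al. [5] learn ergodic systems from one trajectory. In policy evaluation, Duan and Wang [6] assume a finite-dimensional function class preserved by the dynamics and a sample size cubic in the horizon. Cheng and Weare [7] compare short trajectories with Monte Carlo on finite state spaces.

We study transition densities of Hölder order $s$ on the torus, under the conditions of Section 2, and make three contributions.

1. We find the minimax error jointly in $M$ and $T\ge2$, for every $s>0$ and every dimension, without logarithmic gaps.
2. We identify when snapshots can replace trajectories. Among horizons $T=o(M)$, the Monte Carlo rate is attainable exactly when $T=O(M^{4s/d-1})$. Consistent prediction is possible exactly when $T=o(M^{\min\{1,\,4s/(2s+d)\}})$.
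3. We attain the rate with a propagator that has a bounded number of cells and $O(\log M)$ lags. A small propagator therefore need not cost accuracy.

The closest work on long horizons that we know is by Wang et al. [8]. They analyze fitted Q-evaluation from complete episodes under Hölder smoothness above $d/2$, for horizons below the square root of the number of episodes. The closest sharp results concern integral functionals. At $T=2$, our rate is the classical one of Bickel and Ritov [9] and Birgé and Massart [10], which changes regime at $s=d/4$. We show that this threshold moves to $d/2$ as the horizon grows.

Several ingredients come from earlier work. Multilinear estimators with truncated resolutions are due to Kerkyacharian and Picard [11] and Robins et al. [12]. Lower bounds from correlated random signs appear in Robins et al. [13]. We use the splitting construction of Nummelin [14] and Athreya and Ney [15], which Bertail and Clémençon [16] combined with an estimated density. Renewal equations serve as coarse models in Aristoff et al. [17]. Summing conditional variances to gain a factor $\sqrt T$ follows Azar et al. [18]. The main new ingredient is Lemma 3, which estimates multi-step probabilities with an error that shrinks with the probability being estimated.

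Section 2 describes the setting. Section 3 presents the algorithm and the theorems. Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Dynamical Systems and Mean Embeddings

Let $\mathbb X=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure and the maximum-norm distance, and write $\langle g,f\rangle=\int gf$. A bounded function $r(x,y)$ defines the operator $Rf(x)=\int r(x,y)f(y)\,dy$, with adjoint $R^*$.

Let $(X_t)$ be a Markov chain with unknown transition density $p$ and operator $P$. The initial state has a known density $\nu_0$, so $\mathbb Ef(X_t)=\langle\nu_0,P^tf\rangle$. We observe independent snapshots
$$\mathcal D=\{(x_i,x_i^+)\}_{i=1}^M,\qquad x_i\sim\mathrm{Uniform}(\mathbb X),\quad x_i^+\sim p(x_i,\cdot).$$

Let $\kappa$ be a continuous positive semi-definite kernel with $\kappa(x,x)\le B_\kappa$, RKHS $\mathcal H$ and feature map $\phi$. Our target is the embedding $\mu_t=\mathbb E\phi(X_t)$ of the true state distribution. We do not require $P$ to preserve $\mathcal H$.

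### 2.2. Smooth Transition Densities

Fix $s>0$ and $L\ge5$, and put $\sigma=s/d$. The norm $\|\cdot\|_{C^s}$ controls all derivatives of order less than $s$, together with the Hölder seminorm of exponent $s+1-\lceil s\rceil$ of the highest ones. The class $\mathcal P(s,L)$ consists of the transition densities for which every section $g=p(x,\cdot)$ and $g=p(\cdot,y)$ satisfies

- **(A1)** $\|g\|_{C^s}\le L$;
- **(A2)** $g(z')\le L\big(g(z)+|z-z'|^s\big)$ for all $z,z'$.

Condition (A2) is a variant of the flatness condition of Ray and Schmidt-Hieber [19]. With a suitable constant, it holds for the $\lceil s\rceil$-th power of any nonnegative Lipschitz function.

For $s\le2$, it follows from (A1) after enlarging $L$. This is immediate for $s\le1$. For $1<s\le2$, use $g(z+h)+g(z-h)\le2g(z)+C|h|^s$ and $g\ge0$.

The density may vanish on large sets. The class therefore contains periodic systems, systems with several absorbing regions, and systems that mix arbitrarily slowly, once $L$ is large enough.

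### 2.3. Piecewise Polynomial Kernels

For $N\ge1$, take the finest partition of $\mathbb X$ into at most $N$ equal dyadic cubes. Let $A_N$ average over these cubes. Let $\Pi_N$ be the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each cube, and put $\Pi_N^\perp=I-\Pi_N$. The projections are nested. Scaling and Taylor's theorem give
$$|\Pi_N(z,z')|\le CA_N(z,z')\le CN,\qquad \|\Pi_N^\perp g\|_\infty\le CN^{-\sigma}\quad\text{if }\|g\|_{C^s}\le L. \tag{1}$$
Unless stated otherwise, constants depend only on $d,s,L$.

## 3. Propagating Uncertainty from Snapshots

We first use half of the data to split the dynamics into a coarse part and a small residual. We then estimate the effect of consecutive residual steps from the other half. Define
$$\varrho=\max\Big\{\sqrt{T/M},\ T(M^2T)^{-2\sigma/(1+4\sigma)}\Big\},\qquad b=\varrho/T,\qquad K=b^{-1/(2\sigma)}. \tag{2}$$
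If $\varrho>1$, or if $M$ is below a constant $M_0$, the zero estimator satisfies our bound. We exclude these cases in the construction.

### 3.1. A Sparse Representation of the Dynamics

Put $n=\lfloor M/2\rfloor$ and $K_0=M^{1/(2+4\sigma)}$. From the first $n$ snapshots, form the pilot estimate
$$\tilde p(x,y)=\frac1n\sum_{i=1}^n\Pi_{K_0}(x,x_i)\,\Pi_{K_0}(y,x_i^+).$$
Lemma 1 shows that its uniform error is at most $\eta=C_0K_0^{-\sigma}$ with high probability.

Let $\tau\le1/40$ be a small constant, to be fixed in Lemma 3. Partition $\mathbb X$ into equal dyadic cubes $Q_1,\dots,Q_J$, with centers $c_j$, so that every $p\in\mathcal P(s,L)$ oscillates by at most $\tau$ on each $Q_i\times Q_j$. The number $J$ does not depend on $M$ or $T$. On $Q_i\times Q_j$, set
$$S(x,y)=\big(\tilde p(c_i,c_j)-3\tau\big)_+,\qquad r=p-S,\qquad \check r=(\tilde p-\eta-S)_+. \tag{3}$$
The kernels $S$ and $\check r$ are known, while the residual $r$ is not.

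Write $S(x,y)=\sum_{j=1}^J\beta_j(x)\nu_j(y)$, where $\nu_j$ is the uniform density on $Q_j$. For $0\le i\le J$, define
$$\psi_{i,l}(f)=\langle\nu_i,R^lf\rangle\quad(l\ge0),\qquad \Gamma_i(l,j)=\psi_{i,l-1}(\beta_j)\quad(l\ge1,\ 1\le j\le J).$$
When the pilot is accurate, $0\le r\le5\tau$. Since $\sum_j\beta_j=1-R1$, a telescoping sum then shows that each $\Gamma_i$ is a probability distribution. It describes the time and destination of the next step taken through $S$.

Let $w_0(i)=\mathbf 1\{i=0\}$, and let $w_t(0)=0$ for $t\ge1$. Expanding $P^t=(S+R)^t$ according to the last occurrence of $S$ gives the exact identities
$$w_t(j)=\sum_{i=0}^J\sum_{l=1}^tw_{t-l}(i)\,\Gamma_i(l,j),\qquad \mathbb Ef(X_t)=\sum_{i=0}^J\sum_{l=0}^tw_{t-l}(i)\,\psi_{i,l}(f). \tag{4}$$

### 3.2. Learning the Residual

Let $m=\lceil\log M\rceil$. For each $1\le l\le m$, divide the remaining data into $l$ batches of size $n_l=\lfloor n/l\rfloor$. The same data are reused for different $l$. Put $k=\tau^2n_l/L$ and
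$$\widehat R_af=\frac1{n_l}\sum_{i\in\text{batch }a}f(x_i^+)\,\delta_{x_i}-Sf .$$
This signed measure is an unbiased estimate of $Rf$.

We join consecutive batches by bounded kernels $D_a$, called *links*, to form chains
$$\langle g,\widehat R_1D_1\widehat R_2\cdots D_{l-1}\widehat R_lf\rangle .$$
Let $\widehat\Psi[\emptyset]$ be the chain whose links all equal $\Pi_k$. Let $\widehat\Psi[a:D]$ and $\widehat\Psi[a,a+1:D]$ be the chains in which the indicated links are changed to $D$.

If $K\le M$, we estimate $\langle g,R^lf\rangle$ by $\widehat\Psi_l(g,f)=\widehat\Psi[\emptyset]$. If $K>M$, put
$$K_1=K^{1-2\sigma}M^{2\sigma},\qquad K_2=\sqrt{MK_1},$$
and add corrections from finer scales:
$$\begin{aligned}\widehat\Psi_l(g,f)={}&\widehat\Psi[\emptyset]+\sum_{a=1}^{l-1}\widehat\Psi[a:\Pi_{K_1}-\Pi_k]+\sum_{a=1}^{l-2}\widehat\Psi[a,a+1:\Pi_{K_2}-\Pi_k]\\&+\sum_{a=1}^{l-1}\big\langle g,\check R^{a-1}\widehat R_a(\Pi_K-\Pi_{K_1})\widehat R_{a+1}\check R^{l-a-1}f\big\rangle .\end{aligned}\tag{5}$$
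The last sum is the noisiest. Its outer steps use $\check r\le r$, so that they cannot carry this noise along transitions that the system does not make.

Set $\widehat\psi_{i,l}(f)=\widehat\Psi_l(\nu_i,f)$ for $1\le l\le m$. Set $\widehat\psi_{i,0}=\psi_{i,0}$, and $\widehat\psi_{i,l}=0$ for $l>m$. Each $\widehat\psi_{i,l}$ is a finite signed measure.

### 3.3. Uncertainty Propagation via Renewal

**Algorithm 1.** *Input:* $\mathcal D$, $\nu_0$, $s$, $L$, $T$.

1. Compute $S$, $\check r$ and the measures $\widehat\psi_{i,l}$.
2. Set $\Gamma_i'(l,j)=\big(\widehat\psi_{i,l-1}(\beta_j)\big)_+$. Normalize $\Gamma_i'$ to a probability distribution $\widehat\Gamma_i$. If $\Gamma_i'=0$, use the point mass at $(1,1)$.
3. Compute $\widehat w_t$ from the recursion in (4), with $\widehat\Gamma$ in place of $\Gamma$.
4. Form $\widehat{\mathbb P}_t=\sum_{i}\sum_{l\le t}\widehat w_{t-l}(i)\,\widehat\psi_{i,l}$.
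5. Return $\widehat\mu_t$, the projection of $\int\phi\,d\widehat{\mathbb P}_t$ onto the ball of radius $\sqrt{B_\kappa}$. For an observable $|f|\le1$, return $\widehat m_t(f)$, the value $\widehat{\mathbb P}_t(f)$ clipped to $[-1,1]$.

The recursion in Step 3 has $O(\log M)$ coefficients. The data are still needed to treat a new observable or a new initial density. A change of $\nu_0$ affects only the quantities $\widehat\psi_{0,l}$ and $\widehat\Gamma_0$ in the learned model.

### 3.4. Theoretical Analysis

**Theorem 1.** *Let $p\in\mathcal P(s,L)$ and $\nu_0\le L$. For all $M,T\ge1$ and every measurable $|f|\le1$,*
$$\mathbb E\max_{t\le T}\|\widehat\mu_t-\mu_t\|_{\mathcal H}^2\le CB_\kappa\min\{1,\varrho\}^2,\qquad \mathbb E\max_{t\le T}\big|\widehat m_t(f)-\mathbb Ef(X_t)\big|^2\le C\min\{1,\varrho\}^2,$$
*where $C$ depends only on $d,s,L$. If $s\le2$, $s\ge d$, or $d\le4$, the same bounds are attainable under (A1) alone.*

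The second bound covers moments and probabilities of unsafe sets, whether or not the corresponding functions belong to $\mathcal H$. The next result shows that no estimator has a better rate.

**Theorem 2.** *Let $f$ be continuous and non-constant. There are $L_0,c>0$ and a density $\nu_0\le L_0$, depending only on $d,s,f$, such that for all $L\ge L_0$, $M\ge1$, $T\ge2$ and every estimator $\widehat m$ based on $\mathcal D$,*
$$\sup_{p\in\mathcal P(s,L)}\mathbb P\Big(\big|\widehat m-\mathbb Ef(X_T)\big|\ge c\min\{1,\varrho\}\Big)\ge\frac16 .$$

Let $\mathfrak R(M,T)$ be the minimax root mean square error for $\mu_T$, over $p\in\mathcal P(s,L)$ and known $\nu_0\le L$.

**Corollary 1.** *Suppose that $\kappa$ is not constant and that $L$ is sufficiently large, depending on $d,s,\kappa$. For $T\ge2$, with constants independent of $M$ and $T$,*
$$\mathfrak R(M,T)\asymp\min\Big\{1,\ \sqrt{T/M}+\big(T^{2s+d}/M^{4s}\big)^{1/(4s+d)}\Big\}.$$
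*In particular:*

1. *As $M\to\infty$, $\mathfrak R\to0$ if and only if $T=o\big(M^{\min\{1,\,4s/(2s+d)\}}\big)$.*
2. *For $T=o(M)$, $\mathfrak R=O(\sqrt{T/M})$ if and only if $T=O(M^{4s/d-1})$.*
3. *The bound $\mathfrak R=O(\sqrt{T/M})$ holds uniformly in $T$ if and only if $s\ge d/2$.*

*Proof.* The space $\mathcal H$ contains a non-constant continuous function $f$. Apply Theorem 2 to $\widehat m=\langle f,\widehat\mu_T\rangle_{\mathcal H}$, and combine it with Theorem 1. Item 1 is then immediate. Items 2 and 3 follow because the ratio of the second term of $\varrho$ to the first is $(T/M^{4\sigma-1})^{1/(2+8\sigma)}$. ∎

Hou et al. [1] emphasize that their bound does not depend on the dimension. For the true distribution, the rate is independent of the dimension at every horizon precisely when $s\ge d/2$. In that case $K\le M$, and the learned model does not depend on $T$. The constant in Theorem 1 does depend on $d$.

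## 4. Illustrative Examples

### 4.1. Maps with Additive Noise

Consider $X_{t+1}=F(X_t)+\omega_t$ with a smooth map $F$. Suppose that the noise density is the $\lceil s\rceil$-th power of a smooth nonnegative function. Then (A1) and (A2) hold for some $L$. The noise may have small support, and $F$ may have several attractors.

The table shows the thresholds of Corollary 1 for the class of Lipschitz densities, $s=1$.

| Dimension | Monte Carlo rate holds up to | Consistency holds for |
|---|---|---|
| 1 or 2 | $T\asymp M$ | $T=o(M)$ |
| 3 | $T\asymp M^{1/3}$ | $T=o(M^{4/5})$ |
| 4 | bounded $T$ | $T=o(M^{2/3})$ |
| 50 | fails at $T=2$ | $T=o(M^{1/13})$ |

### 4.2. Escape Through a Gate

The hardest systems have an operating region $B_0$, an absorbing region $B_1$, and a gate $G$. Take these to be disjoint closed cubes. Let $\pi_0,\pi_1$ be densities supported in $B_0,B_1$. Let $0\le\zeta\le1$ equal one on $B_1$ and zero on $B_0\cup G$. For functions $0\le u,v\le1/4$ supported in $G$, put $\bar u=\int u$ and
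$$p(x,y)=\zeta(x)\pi_1(y)+(1-\zeta(x))\Big[u(y)+v(x)\pi_1(y)+\big(1-\bar u-v(x)\big)\pi_0(y)\Big]. \tag{6}$$
Start from $\nu_0=\pi_0$. The survival probability $q_t=\mathbb P(X_t\notin B_1)$ satisfies
$$q_0=q_1=1,\qquad q_{t+1}=q_t-\gamma q_{t-1},\qquad \gamma=\int uv. \tag{7}$$

Escape takes two steps, so no snapshot records a complete escape. The rate $\gamma$ depends on whether the likely entrances to the gate coincide with the likely exits. Appendix B shows that this alignment can remain undetectable while changing $q_T$ substantially.

## 5. Conclusions

For the smooth stochastic systems considered here, we have found the minimax accuracy of uncertainty propagation from snapshots at every horizon $T\ge2$. Snapshots match Monte Carlo at all horizons exactly when $s\ge d/2$, and a short renewal recursion attains the optimal rate.

The upper bound concerns Algorithm 1 and does not establish optimality of kernel ridge iteration. We have not optimized its constants. Deterministic dynamics and unknown sampling distributions are outside our scope. We do not know whether (A2) can be removed when $d\ge5$ and $2<s<d$.

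## Appendix A. Proof of Theorem 1

Until $\tau$ is fixed, constants $C$ do not depend on $\tau$, while constants $C_\tau$ may. We write $\|\cdot\|$ for the operator norm on bounded functions.

Assume $\varrho\le1$. Take $M_0$ large enough that $\eta\le\tau$ and $k\ge J$ for all $l\le m$. Then $M/(C_\tau l)\le k\le M$.

The two terms in (2) give $1/M\le Tb^2$ and $K^{1+4\sigma}\le M^2T$. Since $b=K^{-2\sigma}$ and $Tb\le1$, we have
$$V:=\max\{1/M,\ K/M^2\}\le Tb^2\le b. \tag{A.1}$$

**Lemma 1.** *For a suitable $C_0$, the event $\|\tilde p-p\|_\infty\le\eta$ has probability at least $1-C/M$. On this event,*
$$0\le\check r\le r\le5\tau,\qquad r-\check r\le2\eta,\qquad p\le(L/\tau)\,r, \tag{A.2}$$
*and for every $N\ge J$,*
$$\|R\Pi_N^\perp\|+\|\Pi_N^\perp R\|\le CN^{-\sigma}, \tag{A.3}$$
$$(RA_NR)(x,y)\le C\big(R^2(x,y)+N^{-2\sigma}\big). \tag{A.4}$$

*Proof.* Applying (1) in each variable bounds the bias of $\tilde p$ by $CK_0^{-\sigma}$. At a fixed point, the summands defining $\tilde p$ have magnitude and second moment at most $CK_0^2$. Bernstein's inequality bounds the probability of a deviation larger than $K_0^{-\sigma}$ by
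$$2\exp(-cMK_0^{-2-2\sigma})=2\exp(-cK_0^{2\sigma}).$$
On each of at most $K_0^2$ products of cubes, $\tilde p-\mathbb E\tilde p$ is a polynomial of bounded degree. Its supremum there is controlled by its values at a bounded number of points. A union bound proves the first claim.

On this event, $|p-\tilde p(c_i,c_j)|\le2\tau$ on $Q_i\times Q_j$. If $S>0$ there, then $\tau\le r\le5\tau$. If $S=0$ there, then $r=p\le5\tau$. Together with $p\le L$ and (3), this gives (A.2).

Sections of $r$ differ from those of $p$ by constants on each $Q_j$. Hence (1) gives (A.3).

The same two cases show that sections of $r$ satisfy (A2) within each $Q_j$. Let $u=r(x,\cdot)$ and $v=r(\cdot,y)$. Use bars for averages over one cube of the partition defining $A_N$, whose side is $h\le2N^{-1/d}$.

If $\bar u>2Lh^s$, then (A2) gives $u\ge\bar u/L-h^s\ge\bar u/(2L)$ throughout the cube. The same holds for $v$. In every case, therefore,
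$$\bar u\,\bar v\le2L\,\overline{uv}+4L^2h^{2s}.$$
Integrating over the cubes proves (A.4). ∎

From now on we condition on a pilot for which this event holds.

**Lemma 2.** *Let $0\le g,f\le1$. For a chain made from $e$ distinct batches of size $n_l$, and resolutions $N_1,\dots,N_{e-1}\ge k$,*
$$\operatorname{Var}\langle g,\widehat R_1\Pi_{N_1}\cdots\Pi_{N_{e-1}}\widehat R_ef\rangle\le\frac{(C\tau)^e}{k}\Big(\prod_a\frac{N_a}k\Big)\Big(\langle g,R^ef\rangle+\max_aN_a^{-2\sigma}\Big).$$
*For $e=1$, the maximum is read as zero.*

*Proof.* Write $\widehat R_a=R+\xi_a$. For fixed bounded $u,v$, (A.2) and the definition of $k$ give
$$\mathbb E\langle u,\xi_av\rangle^2\le\frac1{n_l}\langle u^2,P(v^2)\rangle\le\frac\tau k\langle u^2,R(v^2)\rangle. \tag{A.5}$$
Expand the chain over the set $U$ of positions occupied by a factor $\xi_a$. The batches are independent, so the terms are orthogonal. The variance is the sum of their second moments over $U\ne\emptyset$.

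Fix such a $U$, and let $a_0=\min U$. Let $v_a$ be the function to the right of factor $a$, so that $v_e=f$. It is independent of batch $a$.

For $a>a_0$ outside $U$, (1) and Cauchy–Schwarz give
$$v_{a-1}^2=(\Pi_{N_{a-1}}Rv_a)^2\le C\tau A_{N_{a-1}}R(v_a^2).$$
For $a>a_0$ in $U$, apply (A.5) with $u=\Pi_{N_{a-1}}(z,\cdot)$. By (1),
$$\mathbb Ev_{a-1}^2\le C\tau\,\frac{N_{a-1}}k\,A_{N_{a-1}}R(\mathbb Ev_a^2).$$
To the left of $a_0$, the functions $u_1=g$ and $u_{a+1}=\Pi_{N_a}R^*u_a$ are deterministic. Since $R^*1\le5\tau$, they satisfy $u_{a+1}^2\le C\tau A_{N_a}R^*(u_a^2)$.

Apply (A.5) at $a_0$, use $g^2\le g$ and $f^2\le f$, and sum over $U$. The variance is at most
$$\frac{(C\tau)^e}k\Big(\prod_a\frac{N_a}k\Big)\langle g,RA_{N_1}R\cdots A_{N_{e-1}}Rf\rangle .$$
Remove the averages from left to right using (A.4). The operators $R$, $R^*$ and $A_N$ preserve the set of functions with values in $[0,1]$. The last inner product is therefore at most $C^e(\langle g,R^ef\rangle+\max_aN_a^{-2\sigma})$. ∎

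**Lemma 3.** *One can choose $\tau$, depending only on $d,s,L$, so that for all $i$, all $l\ge0$ and all $0\le f\le1$,*
$$\mathbb E\big(\widehat\psi_{i,l}(f)-\psi_{i,l}(f)\big)^2\le C_\tau4^{-l}b^2\big(T\psi_{i,l}(f)+1\big). \tag{A.6}$$

*Proof.* Put $g=\nu_i/\max\{J,L\}\le1$ and $\Psi=\langle g,R^lf\rangle$. Write $X\preceq Y$ for $X\le C_\tau(C\tau)^lY$. This notation absorbs powers of $l$ and sums of at most $C^l$ terms. In particular, it lets us replace $k$ by $M$.

For $1\le l\le m$, we will show that
$$\operatorname{Var}\widehat\Psi_l\preceq V(\Psi+b),\qquad|\mathbb E\widehat\Psi_l-\Psi|\preceq b. \tag{A.7}$$

*A bound for deterministic chains.* Bound a chain by the product of the operator norms of its factors and links. Each link has norm at most $C$, and $\|R\|\le5\tau$.

A link $D$ of the form $\Pi_N^\perp$ or $\Pi_{N'}-\Pi_N$, with $N'\ge N$, satisfies $D=\Pi_N^\perp D\Pi_N^\perp$. By (A.3), either or both of its neighboring factors may then be bounded by $CN^{-\sigma}$ in place of $5\tau$. We do this for at most four factors in a chain, and once per factor. The remaining factors supply the power of $\tau$ required by $\preceq$.

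Insert $I=\Pi_k+\Pi_k^\perp$ between consecutive factors of $R^l$. This gives $\Psi=\sum_U\Psi_U$, where $U\subset\{1,\dots,l-1\}$ lists the links equal to $\Pi_k^\perp$. Independence gives $\mathbb E\widehat\Psi[\emptyset]=\Psi_\emptyset$.

*The case $K\le M$.* Every nonempty $U$ has at least two neighboring factors, so $|\Psi_U|\preceq M^{-2\sigma}\le b$. Lemma 2 gives variance $\preceq M^{-1}(\Psi+M^{-2\sigma})$. This proves (A.7).

*The case $K>M$: variance.* By (A.1),
$$K^{1+2\sigma}\le M^2. \tag{A.8}$$
Hence $\sigma<1/2$ and $M\le K_2\le K_1\le K$.

Expand the differences of projections in the first line of (5). Since $K_2^2=MK_1$ and $K_1M^{-2\sigma}=Kb$, Lemma 2 shows that each resulting chain has variance
$$\preceq\frac{K_1}{M^2}(\Psi+M^{-2\sigma})\le V(\Psi+b).$$

A term in the second line of (5) is a difference of two chains with $e=2$. Their end functions are
$$g'=(\check R^*)^{a-1}g\le(5\tau)^{a-1},\qquad f'=\check R^{l-a-1}f\le(5\tau)^{l-a-1}.$$
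Since $0\le\check r\le r$, we have $\langle g',R^2f'\rangle\le\Psi$. Divide $g'$ and $f'$ by the displayed bounds and apply Lemma 2. The variance of the term is
$$\preceq\frac K{M^2}(\Psi+K^{-2\sigma})+\frac{K_1}{M^2}(\Psi+K_1^{-2\sigma})\le2V(\Psi+b).$$
There are $O(l)$ terms in (5), so the variance bound in (A.7) follows.

*The case $K>M$: bias.* We distinguish three kinds of nonempty $U$.

(i) Suppose that $U$ has at least three elements, or two nonadjacent elements. It then has at least four neighboring factors. By (A.8), $|\Psi_U|\preceq M^{-4\sigma}\le b$.

(ii) Suppose that $U=\{a,a+1\}$, and put $D=\Pi_{K_2}-\Pi_k$. The difference $\Psi_U-\mathbb E\widehat\Psi[a,a+1:D]$ is a sum of two chains. Their links at these positions are $(\Pi_{K_2}^\perp,\Pi_k^\perp)$ and $(D,\Pi_{K_2}^\perp)$. Each has magnitude
$$\preceq K_2^{-2\sigma}M^{-\sigma}=(M^2K_1)^{-\sigma}\le b,$$
because $M^2K_1\ge K^{1+2\sigma}K^{1-2\sigma}=K^2$.

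(iii) Suppose that $U=\{a\}$. Decompose its link as
$$\Pi_k^\perp=(\Pi_{K_1}-\Pi_k)+(\Pi_K-\Pi_{K_1})+\Pi_K^\perp .$$
The first part is estimated without bias in (5). The third contributes $\preceq K^{-2\sigma}=b$.

In the second part, replace the other links $\Pi_k$ by $I$, one at a time. Then replace every factor $R$ other than factors $a$ and $a+1$ by $\check R$, again one at a time. The result is the expectation of the corresponding term in the second line of (5).

In each replacement error, factors $a$ and $a+1$ contribute $CK_1^{-2\sigma}$. A third factor contributes $Ck^{-\sigma}$ if a link was replaced, or $2\eta$ if a factor was replaced. The total error is thus $\preceq K_1^{-2\sigma}M^{-\sigma/(2+4\sigma)}$. By (A.8) and the inequality $8\sigma(1-2\sigma)\le1$,
$$K_1^{-2\sigma}=b\,(K/M)^{4\sigma^2}\le b\,M^{4\sigma^2(1-2\sigma)/(1+2\sigma)}\le b\,M^{\sigma/(2+4\sigma)}.$$
So this error is also $\preceq b$, and (A.7) is proved.

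*Conclusion.* By (A.1), the mean square error is $\preceq V(\Psi+b)+b^2\le b^2(T\Psi+2)$.

For $l>m$, the squared error is $\Psi^2\le(5\tau)^{l+m}\le(5\tau)^lM^{-2}\le(5\tau)^lb^2$. For $l=0$, it vanishes. Choose $\tau$ so that $C\tau\le1/4$, and undo the scaling of $\nu_i$. ∎

We now regard $\tau$ and $J$ as constants. For arrays indexed by $l\ge1$ and $1\le j\le J$, define
$$\|z\|_i^2=\sum_{l,j}\frac{z(l,j)^2}{\Gamma_i(l,j)+\delta(l,j)},\qquad\delta(l,j)=\frac{2^{-l}}{JT}.$$
The weights $\delta$ sum to $1/T$.

**Lemma 4.** *If the probability distributions $\widehat\Gamma_i$ satisfy $\|\widehat\Gamma_i-\Gamma_i\|_i\le\epsilon$ for all $i$, then $|\widehat w_t(j)-w_t(j)|\le2\epsilon\sqrt T$ for all $t\le T$ and all $j$.*

*Proof.* We may assume $t,j\ge1$. Start from $j_0=0$, and successively draw $(l_{a+1},j_{a+1})$ from $\Gamma_{j_a}$. Then $w_t(j)$ is the probability that $l_1+\dots+l_a=t$ and $j_a=j$ for some $a\le T$.

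Let $Y_a\in[0,1]$ be the probability of this event when the first $a$ draws are held fixed and the later ones use $\widehat\Gamma$. Then $Y_0=\widehat w_t(j)$ and $\mathbb EY_T=w_t(j)$. All expectations in this proof use $\Gamma$.

Let $\mathbb E_a$ denote conditioning on the first $a$ draws. Put $e_a=\mathbb E_aY_{a+1}-Y_a$, and let $v_a$ be the conditional variance of $Y_{a+1}$. The array $\Gamma_{j_a}-\widehat\Gamma_{j_a}$ sums to zero, so $e_a$ is its pairing with $Y_{a+1}-\mathbb E_aY_{a+1}$. Cauchy–Schwarz gives
$$|e_a|\le\epsilon\sqrt{v_a+1/T}.$$
Also $v_a\le\mathbb E_aY_{a+1}^2-Y_a^2+2|e_a|$. Writing $\Sigma=\sum_{a<T}\mathbb E|e_a|$, we obtain $\sum_{a<T}\mathbb Ev_a\le1+2\Sigma$. Hence
$$\Sigma\le\epsilon\sqrt{T(2+2\Sigma)}.$$
Considering $\Sigma\le1$ and $\Sigma>1$ separately gives $\min\{1,\Sigma\}\le2\epsilon\sqrt T$. Finally, $|\widehat w_t(j)-w_t(j)|\le\min\{1,\Sigma\}$. ∎

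*Proof of Theorem 1.* Put $\chi^2=\sum_i\|\Gamma_i'-\Gamma_i\|_i^2$. Taking positive parts does not increase the error in an entry. Applying (A.6) with $f=\beta_j$ therefore gives
$$\mathbb E\chi^2\le C\sum_{i,l,j}4^{-l}b^2\,2^lJT\le CTb^2. \tag{A.9}$$
By Cauchy–Schwarz, the mass of $\Gamma_i'$ differs from one by at most $\sqrt2\chi$. If $\chi\le1/4$, this mass is at least $1/2$. Since $\|\Gamma_i\|_i\le1$, normalization then gives $\|\widehat\Gamma_i-\Gamma_i\|_i\le5\chi$. Lemma 4 yields
$$\max_{t\le T,\,j}|\widehat w_t(j)-w_t(j)|\le10\chi\sqrt T.$$
This is trivial when $\chi>1/4$, so it holds in all cases.

We have $0\le\widehat w_t(j)\le1$ and $\psi_{i,l}(1)\le(5\tau)^l$. For $|f|\le1$, (4) now gives
$$\max_{t\le T}\big|\widehat{\mathbb P}_t(f)-\mathbb Ef(X_t)\big|\le C\chi\sqrt T+\sum_{i,l}\big|(\widehat\psi_{i,l}-\psi_{i,l})(f)\big|. \tag{A.10}$$
Apply (A.6) to the positive and negative parts of $f$. With (A.9) and Minkowski's inequality, this bounds the root mean square of (A.10) by $CTb+C\sqrt T\,b\le C\varrho$.

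For the embedding, we use the standard Gaussian proof of the little Grothendieck inequality. The space $\mathcal H$ is separable. Let $W$ be an isonormal Gaussian process on it, independent of the data, and take a jointly measurable version of
$$f_W(x)=\|\phi(x)\|_{\mathcal H}\operatorname{sign}W(\phi(x)).$$
Then $|f_W|\le\sqrt{B_\kappa}$ and $\mathbb E_W[W(h)f_W(x)]=\sqrt{2/\pi}\,\langle h,\phi(x)\rangle_{\mathcal H}$. By Cauchy–Schwarz, every finite signed measure $\theta$ satisfies
$$\Big\|\int\phi\,d\theta\Big\|_{\mathcal H}^2\le\frac\pi2\,\mathbb E_W\,\theta(f_W)^2 .$$
Thus (A.6) bounds the mean square norm of the embedding of $\widehat\psi_{i,l}-\psi_{i,l}$ by $CB_\kappa4^{-l}Tb^2$. Repeating (A.10) with $\phi$ in place of $f$ gives mean square error at most $CB_\kappa\varrho^2$.

The projection and clipping in Step 5 do not increase the error. They also bound the contribution of a failed pilot by $CB_\kappa/M$ and $C/M$, respectively. Since $1/M\le\varrho^2$, both bounds of the theorem follow.

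It remains to treat the cases without (A2). For $s\le2$, see Section 2.2. For $d\le4$ and $s>2$, use the algorithm with smoothness $2$ and a larger $L$. This suffices because $\min\{1,\varrho\}=\min\{1,\sqrt{T/M}\}$ whenever the smoothness is at least $d/2$.

For $s\ge d$, note that (A2) was used only for (A.4). Polynomials $u_0,v_0$ of bounded degree on a cube satisfy
$$\overline{|u_0|}\;\overline{|v_0|}\le C\,\overline{|u_0v_0|}.$$
This follows by scaling and compactness, because a product of nonzero polynomials is nonzero. Taylor approximation then gives (A.4) with $N^{-\sigma}$ in place of $N^{-2\sigma}$. Only the case $K\le M$ of Lemma 3 occurs, and $M^{-\sigma}\le1/M\le b$. So (A.7) still holds, and the rest of the proof is unchanged. ∎

## Appendix B. Proof of Theorem 2

Constants in this appendix depend only on $d,s,f$.

**The family of systems.** We use (6). Take $B_0$ and $B_1$ to be small cubes around two points where $f$ differs. After an affine change of $f$, we may assume that $\int f\pi_0=0$ and $\int f\pi_1=1$.

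Choose $\pi_0,\pi_1$ and a function $0\le g_0\le1$ to be $\lceil s\rceil$-th powers of smooth nonnegative functions. Let $g_0$ be supported in $G$ and equal to one on a subcube $G'$. Take
$$\zeta=\frac{\omega^{\lceil s\rceil}}{\omega^{\lceil s\rceil}+(1-\omega)^{\lceil s\rceil}},$$
where $0\le\omega\le1$ is smooth, equal to one on $B_1$, and zero on $B_0\cup G$. Then $\pi_0,\pi_1,g_0,\zeta$ and $1-\zeta$ all satisfy (A2) with some constant.

Below, $u$ and $v$ have uniformly bounded $C^s$ norms, and each lies within a factor two of a bounded multiple of $g_0$. Up to its constant, (A2) is preserved by such comparisons and by bounded nonnegative combinations. Since $1/2\le1-\bar u-v\le1$, all our systems belong to one class $\mathcal P(s,L_0)$. We enlarge $L_0$ so that $\pi_0\le L_0$.

**Separation.** The law of $X_T$ is $(1-q_T)\pi_1+q_{T-1}u+(q_T-q_{T-1}\bar u)\pi_0$. Thus
$$\mathbb Ef(X_T)=1-q_T+q_{T-1}\int uf.$$
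Consider two systems with the same value of $\int uf\in[-1/2,1/2]$, and with escape rates $\gamma_-<\gamma_+\le1/(4T)$. By (7), $3/4\le q_t^\pm\le1$ for $t\le T$. The difference $\Delta_t=q_t^--q_t^+$ satisfies $\Delta_0=\Delta_1=0$ and
$$\Delta_{t+1}-\Delta_t=(\gamma_+-\gamma_-)q_{t-1}^+-\gamma_-\Delta_{t-1}.$$
By induction, for $1\le t<T$ this increment lies between $(\gamma_+-\gamma_-)/2$ and $\gamma_+-\gamma_-$. Since $T\ge2$,
$$\mathbb E_+f(X_T)-\mathbb E_-f(X_T)\ge\Delta_T/2\ge T(\gamma_+-\gamma_-)/8. \tag{B.1}$$

**Reduction to testing.** Replace the data by a Poisson process on $\mathbb X^2$ with intensity $8Mp$. By Chebyshev's inequality, it has fewer than $M$ points with probability at most $1/6$. Otherwise, $M$ randomly selected points have the law of $\mathcal D$.

Write $\mathsf H^2(\ell,\ell')=\int(\sqrt\ell-\sqrt{\ell'})^2$. This quantity is subadditive over products, and total variation is at most $\mathsf H$. For two Poisson processes, $\mathsf H^2$ is at most the same expression evaluated at their intensities.

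Suppose that two priors each make $\mathbb Ef(X_T)$ constant, and that their Poisson mixtures satisfy $\mathsf H\le1/2$. The two error probabilities of any test then sum to at least $1/2$ in the Poisson model. They therefore sum to at least $1/3$ for tests based on $\mathcal D$. So every estimator misses by at least half the separation with probability at least $1/6$, for some system. We construct such priors for each term of $\varrho$.

**The first term.** Take
$$u=c_0g_0,\qquad v_\pm=\frac{c_0(1\pm\epsilon)}Tg_0,\qquad\epsilon=c_1\min\{1,\sqrt{T/M}\}.$$
For small $c_0$ and $c_1$, the conditions for (B.1) hold. The Poisson laws satisfy $\mathsf H^2\le CM\epsilon^2/T\le1/4$. The separation in (B.1) is at least $c\min\{1,\sqrt{T/M}\}$.

**The second term.** Let $N$ be the smallest $d$-th power of an integer with
$$N\ge\max\big\{(M^2T)^{1/(1+4\sigma)},\ T^{1/(2\sigma)}\big\}.$$
Divide $G'$ into $N$ equal cubes $G_j$. In each, place three disjoint rescaled translates of a fixed smooth bump of height one. Some unit vector of coefficients combines them into a function $\varphi_j$ with
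$$\int\varphi_j=\int f\varphi_j=0,\qquad|\varphi_j|\le1,\qquad\int\varphi_j^2=c_2/N.$$

Put $\alpha=c_0/\sqrt T$ and $\epsilon=c_1N^{-\sigma}$, with $c_1\le c_0/2$. Then $\epsilon\le\alpha/2$. For independent uniform signs $\lambda_j$, define two priors by
$$u=\alpha g_0+\epsilon\sum_j\lambda_j\varphi_j,\qquad v_\pm=\alpha g_0\pm\epsilon\sum_j\lambda_j\varphi_j.$$
These functions have bounded $C^s$ norms. The values $\bar u$ and $\int uf$ do not depend on the signs, and
$$\gamma_\pm=\alpha^2\int g_0^2\pm c_2\epsilon^2.$$
For small $c_0$, (B.1) applies. It gives a separation of at least
$$cTN^{-2\sigma}\ge c'\min\big\{1,\ T(M^2T)^{-2\sigma/(1+4\sigma)}\big\}.$$

It remains to compare the mixtures. The sign of the $j$-th bump of $u$ affects the intensity only on $\mathbb X\times G_j$. The sign of the $j$-th bump of $v$ affects it only on $G_j\times(B_0\cup B_1)$. All these regions are disjoint, so both mixtures factor over $j$.

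Let $\ell_\pm$ and $\ell'_\pm$ be the densities of the two restricted Poisson processes for the two signs. Their intensities, given by (6), yield
$$\mathsf H^2(\ell_+,\ell_-)+\mathsf H^2(\ell'_+,\ell'_-)\le\frac{CM\epsilon^2}{\alpha N}.$$
The $j$-th factors of the mixtures are
$$m_+=\tfrac12(\ell_+\ell'_++\ell_-\ell'_-),\qquad m_-=\tfrac12(\ell_+\ell'_-+\ell_-\ell'_+).$$
Their sum and their difference both factor. Consequently,
$$\begin{aligned}\mathsf H^2(m_+,m_-)&\le\int\frac{(m_+-m_-)^2}{m_++m_-}=\frac12\int\frac{(\ell_+-\ell_-)^2}{\ell_++\ell_-}\int\frac{(\ell'_+-\ell'_-)^2}{\ell'_++\ell'_-}\\&\le2\,\mathsf H^2(\ell_+,\ell_-)\,\mathsf H^2(\ell'_+,\ell'_-).\end{aligned}$$
Summing over $j$ bounds the squared Hellinger distance between the full mixtures by
$$\frac{CM^2\epsilon^4}{\alpha^2N}=\frac{Cc_1^4}{c_0^2}\cdot\frac{M^2T}{N^{1+4\sigma}}\le\frac{Cc_1^4}{c_0^2}.$$
This is at most $1/4$ for small $c_1$. Using whichever construction has the larger separation proves the theorem. ∎
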